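# Noise smoothness and the computational cost of detecting sparse principal components

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the detection of a $k$-sparse principal component from $n$ copies of $\Sigma^{1/2}Z$, where $Z\in\mathbb R^p$ has i.i.d. sub-Gaussian coordinates with a given density $f$. Over a broad class of densities, the order of the minimax detection level does not depend on $f$. The level reached by efficient tests does, through the second modulus of smoothness of $f$. A single kink in the density allows a linear time test to succeed with about $k^{3/2}\log p$ observations instead of $k^2\log p$, and every exponent between $1$ and $2$ occurs. This test is optimal among statistics of bounded coordinate degree. For every smooth density, on the other hand, the planted clique conjecture implies that no polynomial time test improves on the semidefinite relaxation by a power of $k$. The reduction uses the edges of the graph to run a Metropolis chain on the unknown support.

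*Key words:* sparse principal component analysis, non-Gaussian noise, modulus of smoothness, minimax lower bounds, planted clique.

## 1. Introduction

Berthet and Rigollet (2013a) showed that a $k$-sparse spike of strength $\theta$ in a $p\times p$ covariance matrix can be detected from $n$ Gaussian observations at the level $\sqrt{k\log p/n}$. Their polynomial time tests, based on a semidefinite relaxation, work at a level that is larger by a factor $\sqrt k$. In their Section 7.2, they extend both guarantees to observations $\Sigma^{1/2}Z$, where $Z$ has i.i.d. sub-Gaussian coordinates, and find the same factor between them.

For which noise distributions does this factor have to be paid? Existing reductions from planted clique do not say. Those of Berthet and Rigollet (2013b) and Wang, Berthet and Samworth (2016) concern procedures that must work over a large class of distributions, so the reduction may choose the noise. Those of Gao, Ma and Zhou (2017) and Brennan and Bresler (2019) produce Gaussian data. The closest result is the universality theorem of Brennan and Bresler (2020), which starts from a variant of the planted clique conjecture. It covers sparse mixtures whose coordinates are independent given a latent variable, under regularity conditions that lead to the usual $k^2$ barrier. For non-Gaussian $Z$, the vector $\Sigma^{1/2}Z$ is in general not such a mixture.

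In spiked matrix models with independent entries, the noise enters the known thresholds only through its Fisher information [Perry et al. (2018), Kunisky (2024)]. One could therefore expect the noise to affect only constants here. We show that this is true of the minimax level and false of the level reached by efficient tests, even though all our densities have finite Fisher information.

Suppose that the second differences of $f$ at step $t$ have $L^2$ norm of order $t^s$, where $1<s\le2$. Smooth densities have $s=2$, and a density with a kink has $s=3/2$. For $p\ge k^{2+\varepsilon}$, the minimax level and the level of our test are, respectively, of order

$$
\theta^*=\sqrt{\frac{k\log p}{n}},\qquad
\theta^\circ=k\sqrt{\frac{\log p}{n}}\ \wedge\ \sqrt k\Big(\frac{\log p}{n}\Big)^{1/(2s)} .
\tag{1.1}
$$

The test examines one variable at a time, like the diagonal method of Johnstone and Lu (2009) and the screening step of Jin and Wang (2016). Irregular densities are known to speed up the estimation of a location parameter [Ibragimov and Has'minskii (1981)]. The irregularities considered here are too mild for that, and they leave the minimax level unchanged.

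We prove two kinds of computational lower bounds. The first matches our test up to constants, for every density in our class, among sums of functions of boundedly many variables. The second applies to all polynomial time tests and assumes the ordinary planted clique conjecture. For polynomially related parameters with $\theta^\circ\le1$, it matches $\theta^\circ$ up to a factor $k^\varepsilon$ for every smooth density. It does so for every $s\in(1,2)$ as well, once $n\ge k^{(s+1)/(s-1)}$. For rough densities and smaller $n$, only the first bound is tight.

The second bound rests on a reduction that can plant any weakly interacting mean-field distribution, with positive or negative correlations. We run a Metropolis chain for that distribution on the columns indexed by the clique. Its acceptance probabilities depend on the clique, but they can be estimated without bias from the graph.

Section 2 describes the model. The test is built in Section 3, the unconditional lower bounds are proved in Section 4, and the reduction is given in Section 5.

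**Notation.** We write $|\cdot|_q$ for vector norms, $\|\cdot\|_{\rm op}$ for the operator norm, $\|\cdot\|_{L^2}$ for the Lebesgue $L^2$ norm and $\|Y\|_q=(\mathbb E|Y|^q)^{1/q}$. The Fourier transform of $f$ is $\hat f$. The set of $k$-sparse unit vectors of $\mathbb R^p$ is $\mathcal B_0(k)$, with $k\ge2$, and $\mathbf 1_S$ is the indicator vector of $S$. Positive constants $c,C$ may change from line to line. They depend only on $f$ unless stated otherwise.

## 2. The testing problem and the noise

Let $Q$ be a sub-Gaussian distribution with mean $0$, variance $1$ and density $f=e^{-V}$. We assume throughout that

$$
V\text{ is locally Lipschitz, and }V'\text{ is Lipschitz on }\{|x|\ge x_0\}\text{ for some }x_0>0 .
$$

Then $|V'(x)|\le C(1+|x|)$, the density $f$ is bounded, and $V'$ is centered and sub-Gaussian under $Q$. We call $f$ *smooth* if, in addition, $V\in C^\infty$ and each of its derivatives has at most polynomial growth.

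We observe an $n\times p$ matrix whose rows are independent copies of $X=\Sigma^{1/2}Z$, where $Z\sim Q^{p}$. The hypotheses are

$$
H_0:\ \Sigma=I_p,\qquad H_1:\ \Sigma=I_p+\theta vv^\top,\quad v\in\mathcal B_0(k).
$$

Under $H_1$,

$$
X=Z+\kappa\,(v^\top Z)\,v,\qquad \kappa=\sqrt{1+\theta}-1 .
\tag{2.1}
$$

The density and the parameters $k,\theta$ are known. We take $0<\theta\le1$, except in Section 5, where $\theta$ may be negative. A test *discriminates with probability $1-\delta$* if both of its error probabilities are at most $\delta$, uniformly in $v$.

The second modulus of smoothness of $f$ is

$$
\omega(t)=\sup_{0<h\le t}\|2f-f(\cdot+h)-f(\cdot-h)\|_{L^2}.
\tag{2.2}
$$

By Lemma A.1, $ct^2\le\omega(t)\le Ct$ for $t\le1$. Efficient detection is governed by

$$
\Gamma(\theta)=\frac\theta k+\omega\Big(\frac{\theta}{\sqrt k}\Big).
$$

Smooth densities have $\omega(t)\asymp t^2$, so that $\Gamma(\theta)\asymp\theta/k$. The following examples are understood to be rescaled to unit variance.

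**Example 2.1.** Let $f(x)\propto\exp(-x^2-|x|^\beta)$ with $1\le\beta<3/2$. This density is log-concave. Its second difference at step $h$ is of order $h^\beta$ for $|x|\le h/4$. It is $O(h^\beta)$ for $|x|\le2h$, and $O(h^2|x|^{\beta-2}e^{-|x|})$ elsewhere. Hence $\omega(t)\asymp t^{\beta+1/2}$. The kink is the case $\beta=1$.

**Example 2.2.** Let $f(x)\propto e^{-x^2}+\chi(x)\sum_{m\ge1}a_m\cos(2^mx)$, where $\chi$ is a small even $C^\infty$ bump function. On a unit neighborhood of $2^m$, the function $\hat f$ is a fixed multiple of $a_m\hat\chi(\cdot-2^m)$, up to an error $O(2^{-10m})$. For $a_m=2^{-ms}$ with $1<s<2$, Lemma A.1 and the triangle inequality give $\omega(t)\asymp t^s$. For $a_m=2^{-m}m^{-2}$, the density is continuously differentiable and $\omega(t)\ge ct/\log^2(e/t)$.

## 3. Detection in linear time

By (2.1), a relevant variable undergoes a dilation and a convolution. When $v_j^2=1/k$, the dilation is of size $\theta/k$ and the convolution has scale $\theta/\sqrt k$. The diagonal method sees the dilation. A rough density makes the convolution visible as well.

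### 3.1. The marginal distributions

Put $t=\theta/\sqrt k$, let $h$ attain the supremum in (2.2), and define

$$
\varphi=\frac{2f-f(\cdot+h)-f(\cdot-h)}{\omega(t)},\qquad
a_j=\mathbb EX_j^2-1,\qquad b_j=\mathbb E\varphi(Z_1)-\mathbb E\varphi(X_j).
$$

Here $X_j$ is the $j$th coordinate of $X$. We have $\|\varphi\|_{L^2}=1$, and $a_j=b_j=0$ under $H_0$.

**Proposition 3.1.** *Under $H_1$, there is a coordinate $j$ such that $|a_j|+|b_j|\ge c\,\Gamma(\theta)$.*

*Proof.* Choose $j$ with $v_j^2\ge1/k$. Then $a_j=\theta v_j^2\ge\theta/k$. If $v_j^2\ge1/2$, we also have $a_j\ge t/2\ge c\,\omega(t)$, and we are done.

Otherwise, write $X_j=\sigma Z_j+U$, where

$$
\sigma=1+\kappa v_j^2,\qquad U=\kappa v_j\sum_{l\ne j}v_lZ_l .
$$

Since $\kappa\ge\theta/3$, we have $\operatorname{Var}U\ge t^2/18$. A Taylor expansion at zero and the Riemann–Lebesgue lemma give $|\hat f(\xi)|\le\exp(-c(1\wedge\xi^2))$. Multiplying this bound over the summands of $U$, we obtain

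$$
1-\mathbb E\cos(\xi U)\ge c(1\wedge t^2\xi^2)\ge c\sin^2(h\xi/2).
$$

As $\hat\varphi(\xi)=4\sin^2(h\xi/2)\hat f(\xi)/\omega(t)$, Plancherel's identity yields

$$
\mathbb E\varphi(Z_j)-\mathbb E\varphi(Z_j+U)
=\frac{2}{\pi\omega(t)}\int\sin^2\frac{h\xi}2\,|\hat f(\xi)|^2\big(1-\mathbb E\cos(\xi U)\big)\,d\xi\ \ge\ c\,\omega(t).
$$

Let $f_\sigma$ be the density of $\sigma Z_j$. Since $f+xf'\in L^2$, the inequalities of Cauchy–Schwarz and Young give

$$
|\mathbb E\varphi(\sigma Z_j+U)-\mathbb E\varphi(Z_j+U)|\le\|f_\sigma-f\|_{L^2}\le C(\sigma-1)\le Ca_j .
$$

Thus $b_j+Ca_j\ge c\,\omega(t)$. Together with $a_j\ge\theta/k$, this proves the claim. ∎

### 3.2. Hypothesis testing with the marginals

Given $n\ge C\log(1/\delta')$ i.i.d. variables, the median-of-means estimator is within $C\sqrt{\log(1/\delta')/n}$ standard deviations of their mean with probability $1-\delta'$ [Lugosi and Mendelson (2019)]. Let $\hat a_j,\hat b_j$ be these estimators of $a_j,b_j$, with $\delta'=\delta/(2p)$. They require $O(np)$ operations and evaluations of $f$ in total.

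**Theorem 3.1.** *Let $e_n=\sqrt{\log(2p/\delta)/n}$. There are constants $C_1,C_2$ such that, if $\Gamma(\theta)\ge C_2e_n$, the test*

$$
\psi=\mathbf 1\Big\{\max_j\big(|\hat a_j|+|\hat b_j|\big)>C_1e_n\Big\}
$$

*discriminates between $H_0$ and $H_1$ with probability $1-\delta$.*

*Proof.* Since $\Gamma(\theta)\le C$, the hypothesis ensures that $n$ is large enough for the median of means. Under either hypothesis, $\mathbb EX_j^4\le C$ and the density of $X_j$ is bounded by $\sup f$. Hence $\mathbb E\varphi(X_j)^2\le\sup f$. For a suitable $C_1$, all $2p$ estimation errors are therefore at most $C_1e_n/2$ with probability $1-\delta$. We conclude by Proposition 3.1. ∎

When $\omega(t)\asymp t^s$, this is the level $\theta^\circ$ of (1.1). It is of smaller order than the level proved for the semidefinite relaxation whenever $n\ll k^{s/(s-1)}\log p$. For fixed $\theta$, it requires $n$ of order $k^s\log p$. For the last density of Example 2.2, the test is within a factor $C\log^2n$ of $\theta^*$.

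## 4. Minimax and low-degree lower bounds

Let $\mathbb E_0$ denote expectation under $H_0$. Let $\mathbb E_1$ denote expectation under $H_1$ with $v=\mathbf 1_S/\sqrt k$, where $S$ is a uniformly random set of size $k$.

A statistic has *column degree at most $D$* if it is a sum of functions, square integrable under $H_0$, each of which depends on at most $D$ columns of the data. This is the coordinate degree of Hopkins (2018) and Kunisky (2024), with whole columns as coordinates. The class contains all polynomials of degree $D$.

**Theorem 4.1.** *There are $\theta_0,c_0>0$ with the following property. Suppose that $p>k^2$, $\theta\le\theta_0$ and*

$$
\omega\Big(\frac\theta{\sqrt k}\Big)^2+\frac{D\theta^2}{k^2}\le c_0\,\frac{\log(p/k^2)}{n}.
\tag{4.1}
$$

*Then every statistic $\Psi$ of column degree at most $D$ satisfies*

$$
(\mathbb E_1\Psi-\mathbb E_0\Psi)^2\le\frac{2k}{\sqrt p}\operatorname{Var}_0\Psi .
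\tag{4.2}
$$

*If (4.1) holds with $D=k$, then (4.2) holds for every square integrable $\Psi$.*

Suppose that $p\ge k^{2+\varepsilon}$ and $k\to\infty$. Since $\omega(t)\le Ct$, the case $D=k$ shows that the sum of the errors of any test is at least $1-o(1)$ when $\theta\le c_\varepsilon\theta^*\wedge\theta_0$. The $k$-sparse eigenvalue succeeds when $C\theta^*\le\theta\le1$, by Proposition 7.2 of Berthet and Rigollet (2013a), with constants adjusted to the sub-Gaussian norm of $Q$. Thus $\theta^*$ is the minimax level for every $f$.

The number of columns flagged by the test of Theorem 3.1 has column degree one. When the condition of that theorem holds, this count has mean and variance at most $\delta$ under $H_0$, and mean at least $1-\delta$ under $H_1$. For bounded $D$, the two theorems therefore place the transition at $\Gamma(\theta)\asymp\sqrt{\log p/n}$.

The proof uses two lemmas. For $\ell\ge1$, let $w=\mathbf 1/\sqrt\ell\in\mathbb R^\ell$ and $\mathsf T_r=I_\ell+(e^r-1)ww^\top$. For $Z\sim Q^\ell$, let $L_r$ be the density of $\mathsf T_rZ$ with respect to $Q^\ell$. Norms are taken under $Q^\ell$.

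**Lemma 4.1.** *There are $a,r_0>0$, independent of $\ell$, such that $\mathbb E\exp(a|\log L_r|/|r|)\le4$ for $0<|r|\le r_0$.*

*Proof.* We have $\log L_r(x)=-r+\sum_l[V(x_l)-V((\mathsf T_{-r}x)_l)]$. Differentiating in $r$ gives

$$
\log L_r(x)=\int_0^r\mathcal S(\mathsf T_{-z}x)\,dz,\qquad
\mathcal S(x)=\frac1\ell\Big(\sum_lx_l\Big)\Big(\sum_lV'(x_l)\Big)-1 .
$$

The variable $\mathcal S+1$ is a product of two sub-Gaussian variables, with norms bounded uniformly in $\ell$. We may thus fix $a>0$ such that $\|e^{a|\mathcal S|}\|_2\le2$.

Since $|\mathcal S(x)|\le C(\ell+|x|_2^2)$, the quantity $m=\sup_{|z|\le r_0}\|L_z\|_2$ is finite for some $r_0\le a/2$ independent of $\ell$. By the inequalities of Jensen and Cauchy–Schwarz,

$$
\mathbb EL_r^2\le\mathbb Ee^{a|\log L_r|/|r|}\le\sup_{|z|\le r_0}\mathbb E\big[e^{a|\mathcal S|}L_{z}\big]\le2m .
$$

Hence $m^2\le2m$, so $m\le2$. ∎

The next lemma shows that, to leading order, a small group of relevant variables carries no more information than its members do separately.

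**Lemma 4.2.** *Let $v=\mathbf 1_S/\sqrt k$, and let $P_\ell$ be the joint law of $\ell\le k$ coordinates of $X$ in $S$. For $\theta\le\theta_0$,*

$$
\chi^2(P_\ell,Q^\ell)\le C\ell\,\omega\Big(\frac{\theta}{\sqrt k}\Big)^2+C\,\frac{\ell^2\theta^2}{k^2}.
$$

*Proof.* Put $t=\theta/\sqrt k$. By (2.1), $P_\ell$ is the law of $\mathsf T_r(Z+U\mathbf 1)$, where $Z=(Z_1,\dots,Z_\ell)$,

$$
e^r=1+\frac{\kappa\ell}{k},\qquad U=e^{-r}\frac\kappa k\sum_{l=\ell+1}^kZ_l .
$$

Here $r\le\theta\ell/k$, and $U$ is centered, independent of $Z$ and of sub-Gaussian norm at most $Ct$. Since $\ell t^2\le\theta_0^2$, for any fixed $C'$ we can choose $\theta_0$ so that

$$
\mathbb Ee^{C'\ell U^2}\le2,\qquad\mathbb E\big[U^4e^{C'\ell U^2}\big]\le Ct^4 .
\tag{4.3}
$$

We first treat the translation. Let $R_u(x)=f(x-u)/f(x)$. Then $\mathbb ER_u(Z_1)=1$ and

$$
|\log R_u(x)|\le C|u|(1+|x|+|u|).
$$

It follows that $\mathbb ER_u(Z_1)^q\le e^{Cu^2}$ for $q=2,4$. For $|u|\le1$ this comes from expanding $R_u^q$ to second order around $1$, and for $|u|>1$ from sub-Gaussianity.

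The density of $Z+U\mathbf 1$ with respect to $Q^\ell$ is $M(x)=\mathbb E_U\prod_lR_U(x_l)$. By Jensen's inequality and (4.3), $\|M\|_4\le C$. Define

$$
K(u,u')=\mathbb E\big[(R_u(Z_1)-1)(R_{u'}(Z_1)-1)\big],
$$

so that $|K(u,u')|\le e^{C(u^2+u'^2)}-1$. Write $K=K(U,U')$, where $U'$ is an independent copy of $U$. Then

$$
\|M-1\|_2^2=\mathbb E(1+K)^\ell-1\le\ell\,\mathbb EK+\ell^2\,\mathbb E\big[K^2(1+|K|)^\ell\big]\le\ell\,\mathbb EK+C\ell^2t^4 .
$$

Moreover, $\mathbb EK=\int(f_U-f)^2/f$, where $f_U$ is the density of $Z_1+U$. On $\{|x|\le x_0+1\}$, the density $f$ is bounded below. Since $|1-\mathbb Ee^{i\xi U}|\le2\wedge t^2\xi^2$, Lemma A.1 bounds this part of the integral by

$$
C\|f_U-f\|_{L^2}^2\le C\int(1\wedge t^4\xi^4)|\hat f(\xi)|^2d\xi\le C\omega(t)^2 .
$$

For $|x|>x_0+1$, we have

$$
|R_u(x)-1-uV'(x)|\le Cu^2(1+|x|)^2e^{C|u|(1+|x|+|u|)} .
$$

This uses the Lipschitz property of $V'$ when $|u|\le1$, and is immediate when $|u|>1$. As $\mathbb EU=0$, (4.3) bounds the rest of the integral by $Ct^4$. Altogether,

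$$
\|M-1\|_2^2\le C\ell\,\omega(t)^2+C\ell^2t^4 .
\tag{4.4}
$$

We now apply $\mathsf T_r$. The density of $P_\ell$ is $L_r\cdot(M\circ\mathsf T_{-r})$, and $L_r\circ\mathsf T_r=1/L_{-r}$. A change of variables gives

$$
\begin{aligned}
\chi^2(P_\ell,Q^\ell)&\le2\|L_r-1\|_2^2+2\,\mathbb E\big[L_{-r}^{-1}(M-1)^2\big]\\
&\le2\|L_r-1\|_2^2+4\|M-1\|_2^2+4\|L_{-r}^{-1/2}-1\|_4^2\,\|M-1\|_4^2 .
\end{aligned}
$$

By Lemma 4.1 and the inequality $|e^y-1|\le|y|e^{|y|}$, the first and last terms are at most $Cr^2$. We conclude by (4.4), since $t^4\le\theta^2/k^2$. ∎

*Proof of Theorem 4.1.* Let $L$ be the likelihood ratio of the mixture. Let $L=\sum_IL^I$ be its Hoeffding decomposition with respect to the columns, which are independent under $H_0$.

For fixed $S$, the component indexed by $I$ vanishes unless $I\subset S$. In that case it is the corresponding component of the likelihood ratio of the columns in $I$, which does not depend on $S$. Thus $L^I=0$ for $|I|>k$, and for $|I|=\ell\le k$,

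$$
\|L^I\|_2^2\le(k/p)^{2\ell}\big(1+\chi^2(P_\ell,Q^\ell)\big)^n .
$$

If $\ell\le D$ and $c_0$ is small, Lemma 4.2 and (4.1) bound the last factor by $(p/k^2)^{\ell/2}$. Therefore

$$
\sum_{1\le|I|\le D}\|L^I\|_2^2\le\sum_{\ell\ge1}\frac1{\ell!}\Big(\frac k{\sqrt p}\Big)^\ell\le\frac{2k}{\sqrt p}.
$$

Both claims follow from orthogonality and the Cauchy–Schwarz inequality. ∎

## 5. Lower bounds from planted clique

The problem $\mathsf{PC}(N,k)$ is to distinguish an Erdős–Rényi graph $\mathcal G(N,1/2)$ from the same graph with a clique added on a uniformly random set $S$ of $k$ vertices. The planted clique conjecture states that, for $N=\lfloor k^{2+\varepsilon}\rfloor$ with fixed $\varepsilon>0$, no randomized polynomial time test keeps both errors below a constant smaller than $1/2$.

We count real arithmetic, evaluations of the univariate functions in the model, and draws from $Q$, uniform and Gaussian distributions at unit cost. Finitely many constants depending on $f$ and the parameters are taken as given.

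### 5.1. Planting a mean-field distribution

In this subsection, $Q$ is any distribution on $\mathbb R$, and constants depend only on a fixed integer $d\ge2$. Let $F=(F_1,\dots,F_d):\mathbb R\to[-1,1]^d$ be centered under $Q$. Let $\Phi$ be a polynomial on $\mathbb R^d$ whose monomials have degrees between $2$ and $d$. Suppose that each monomial of degree $m$ has a coefficient of absolute value at most $\eta^{m-1}$. We call

$$
\pi(dx)\propto\exp\big(k\Phi(\bar F(x))\big)\,Q^k(dx),\qquad\bar F(x)=\frac1k\sum_{l=1}^kF(x_l),
$$

a *mean-field distribution of order $d$ and strength $\eta$*. For $|S|=k$, let $\pi_S$ be the law on $\mathbb R^p$ under which the coordinates in $S$ follow $\pi$ and the others are independent draws from $Q$.

**Theorem 5.1.** *Let $k^2\le N\le p$ and $\Lambda=\log(nN)$. There is $c_d>0$ such that the following holds whenever*

$$
\eta\le\frac{c_d}{\Lambda^{3/2}}\,\frac k{\sqrt N}\Big(1\wedge\frac k{\sqrt n}\Big).
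\tag{5.1}
$$

*Let $\psi$ be a test, based on $n$ observations, of $Q^p$ against $\{\pi_S:|S|=k\}$, with errors at most $\delta$. Then there is a test for $\mathsf{PC}(N,k)$ with errors at most $\delta+C/N$. It runs in time polynomial in $n$ and $p$, with at most one call to $\psi$.*

Several ingredients of the proof are known. The first step combines the rejection kernels and Gaussian cloning of Ma and Wu (2015) and Brennan, Bresler and Huleihel (2018). The transformation (5.4) is that of the dense Bernoulli rotations of Brennan and Bresler (2020), used here with matrices built from the evolving output. Running a Metropolis chain with unbiased estimates of its acceptance probabilities goes back to Kennedy and Kuti (1985).

*Proof.* Put $\epsilon_0=(nN)^{-4}$ and $T=\lceil20\Lambda\rceil$. We condition on the clique $S$, and set $S=\varnothing$ when there is none.

*Step 1: Gaussian copies of the graph.* Let $\phi$ be the standard Gaussian density and $\mu_0=c/\sqrt\Lambda$. Replace each edge by a draw from $\mathcal N(\mu_0,1)$. Replace each nonedge by a draw from the density proportional to $(2\phi-\phi(\cdot-\mu_0))_+$. Rejection sampling from $\phi$ does this with $O(\Lambda)$ trials, except with probability $\epsilon_0$.

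The function $2\phi-\phi(\cdot-\mu_0)$ is positive for $x\le(\log2)/\mu_0$. For small $c$, its negative part therefore has mass at most $\epsilon_0$. Up to a total variation error $CN^2\epsilon_0$, we obtain independent variables, distributed as $\mathcal N(\mu_0,1)$ on pairs inside $S$ and as $\mathcal N(0,1)$ on other pairs.

If $Y\sim\mathcal N(m,1)$ and $\xi\sim\mathcal N(0,I_R)$ are independent, then $Y\mathbf 1/\sqrt R+(I_R-\mathbf 1\mathbf 1^\top/R)\xi$ has i.i.d. $\mathcal N(m/\sqrt R,1)$ coordinates. Apply this to each pair with $R=2(d+1)T$, and give half of the copies to each endpoint. We get independent vectors, indexed by $[N]\setminus\{j\}$,

$$
G^{\tau,j,b}\sim\mathcal N\big(\mu\,\mathbf 1\{j\in S\}\,\mathbf 1_{S\setminus\{j\}},\,I_{N-1}\big),\qquad 1\le\tau\le T,\quad 1\le j\le N,\quad0\le b\le d,
$$

where $\mu=\mu_0/\sqrt R\asymp1/\Lambda$. For large constants $C_0,C_1$, set

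$$
M=C_0\sqrt N\Big(1\vee\frac{\sqrt n}k\Big),\qquad\lambda=\frac{\mu k}M\le1,\qquad\rho=\frac{C_1\sqrt\Lambda}\lambda\ge1 .
$$

By (5.1), $\eta\rho\le Cc_d$.

*Step 2: estimating an acceptance probability.* For $x,x'\in\mathbb R$ and $y=(y_0,\tilde y)\in\mathbb R\times\mathbb R^d$, define the polynomial

$$
\Delta_{x,x'}(y)=\frac{\Phi(\tilde y+y_0F(x'))-\Phi(\tilde y+y_0F(x))}{y_0}.
$$

A monomial of degree $m$ in $\Phi$ contributes a homogeneous polynomial of degree $m-1$. The absolute values of its coefficients sum to at most $2^{m+1}\eta^{m-1}$. In particular, $\Delta_{x,x'}(0)=0$.

For a polynomial $P=\sum_\nu P_\nu y^\nu$, write $[P]_\rho=\sum_\nu|P_\nu|\rho^{|\nu|}$. This norm is submultiplicative. For small $c_d$,

$$
[\Delta_{x,x'}]_\rho\le C\eta\rho\le\frac1{24d}.
\tag{5.2}
$$

Let $P=\frac12\sum_{m=1}^T(\Delta_{x,x'}/2)^m/m!$. It has degree at most $dT$ and satisfies $[P]_\rho\le1/2$. On $[-1,1]^{d+1}$, the function $\frac12+P$ is within $\epsilon_0$ of $\frac12\exp(\Delta_{x,x'}/2)$.

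Let $\mathrm{He}_m(z)=\mathbb E(z+i\xi)^m$, with $\xi\sim\mathcal N(0,1)$, be the Hermite polynomials. They satisfy $\mathbb E\,\mathrm{He}_m(z+\xi)=z^m$ and $|\mathrm{He}_m(z)|\le(|z|+\sqrt m)^m$. Define

$$
\hat P(\zeta)=\sum_\nu P_\nu\lambda^{-|\nu|}\prod_{b=0}^d\mathrm{He}_{\nu_b}(\zeta_b).
$$

This sum has at most $(dT+1)^{d+1}$ terms. Let $\alpha_{x,x'}(\zeta)$ be the projection of $\frac12+\hat P(\zeta)$ onto $[0,1]$.

Suppose that $\zeta\sim\mathcal N(\lambda y,I_{d+1})$ with $|y|_\infty\le1$. Then $\mathbb E\hat P(\zeta)=P(y)$, and

$$
|\hat P(\zeta)|\le\sum_\nu|P_\nu|(W/\lambda)^{|\nu|},\qquad W=|\zeta|_\infty+\sqrt{dT}.
$$

For large $C_1$, we have $\|W\|_{2dT}\le\lambda\rho$ and $\mathbb P(W>\lambda\rho)\le\epsilon_0^2$. The first bound gives $\|\hat P(\zeta)\|_2\le1/2$. The projection acts only when $W>\lambda\rho$, so it changes the mean by at most $\epsilon_0$. Thus

$$
\Big|\mathbb E\,\alpha_{x,x'}(\zeta)-\tfrac12\exp\big(\Delta_{x,x'}(y)/2\big)\Big|\le2\epsilon_0 .
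\tag{5.3}
$$

*Step 3: the algorithm.* Add the constant function $F_0=1/(k-1)$. Start from an $n\times N$ matrix $(X_{il})$ with i.i.d. entries of law $Q$. For $\tau=1,\dots,T$, update the columns $j=1,\dots,N$ in turn as follows.

1. Form the matrices $A_b=(F_b(X_{il})/M)_{i\le n,\,l\ne j}$ for $0\le b\le d$. If $\|A_b\|_{\rm op}>1$ for some $b$, stop and declare that there is a clique.
2. Compute

$$
\zeta^b=A_bG^{\tau,j,b}+\xi^b,\qquad\xi^b\sim\mathcal N(0,I_n-A_bA_b^\top),
\tag{5.4}
$$

   with fresh noise $\xi^b$, and put $\zeta_i=(\zeta_i^0,\dots,\zeta_i^d)$.
3. For each row $i$, draw $x'\sim Q$, and replace $x=X_{ij}$ by $x'$ with probability $\alpha_{x,x'}(\zeta_i)$.

At the end, append $p-N$ columns of independent draws from $Q$ and apply $\psi$.

Each update uses new vectors $G^{\tau,j,b}$. Given the past, the $\zeta_i$ are therefore independent with laws $\mathcal N(\lambda y_i,I_{d+1})$, where

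$$
y_i=0\quad\text{if }j\notin S,\qquad y_i=\Big(\frac1k,\ \frac1k\sum_{l\in S\setminus\{j\}}F(X_{il})\Big)\quad\text{if }j\in S .
$$

Consider the *ideal chain*, which never stops and accepts each proposal independently with probability exactly $\frac12\exp(\Delta_{x,x'}(y_i)/2)$. By (5.3), it can be coupled with the algorithm so that they agree until the algorithm stops, except with probability $2nNT\epsilon_0$.

*Step 4: the ideal chain.* Its rows are independent. Entries outside $S$ are refreshed with probability $1/2$, whatever the state. They therefore remain i.i.d. with law $Q$, independently of the entries in $S$.

For $j\in S$, the number $\Delta_{x,x'}(y_i)$ is exactly the change that the proposal makes to $k\Phi(\bar F)$, evaluated on the entries of row $i$ in $S$. The ratio of the forward and backward acceptance probabilities is $\exp(\Delta_{x,x'}(y_i))$. Each update is thus reversible for $\pi$.

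Couple one row, restricted to $S$, with a copy started from $\pi$. Use the same proposals and the same uniform variables for acceptance. By (5.2), all acceptance probabilities exceed $1/3$. A disagreement at the updated site is therefore removed with probability at least $1/3$.

Also by (5.2), $\Delta_{x,x'}$ is $\frac1{24}$-Lipschitz on $[-1,1]^{d+1}$ for $|\cdot|_\infty$. If the copies agree at the updated site and differ at $m$ other sites, their vectors $y_i$ differ by at most $2m/k$. A new disagreement then appears with probability at most $m/(12k)$.

Let $q$ bound the probability of disagreement at every site at the start of a sweep. By induction within the sweep, each updated site has probability of disagreement at most $2q/3+q/12=3q/4$. After $T$ sweeps, the output of the ideal chain is thus within $nk(3/4)^T\le1/N$ of $\pi_S^n$ in total variation.

*Step 5: the errors.* If there is a clique, stopping gives the correct answer. By Steps 1, 3 and 4, the error is at most $\delta+C/N$.

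If there is none, the ideal chain has i.i.d. entries of law $Q$ at all times. An $n\times(N-1)$ matrix with independent centered entries bounded by one has operator norm at most $C(\sqrt n+\sqrt N)$, except with probability $2e^{-(n+N)}$ [Vershynin (2018), Theorem 4.4.5]. Since $N\ge k^2$, this bound is at most $M$ for large $C_0$. Moreover, $\|A_0\|_{\rm op}\le2\sqrt{nN}/(kM)\le1$. By a union bound, the ideal chain meets the stopping condition with probability at most $C/N$. The error is again at most $\delta+C/N$. ∎

### 5.2. Application to sparse principal components

We return to the densities of Section 2. Fix $\varepsilon\in(0,1)$ and $A>0$. Let $k\to\infty$ with $n\le k^A$, and assume one of the following two conditions.

**(S)** The density $f$ is smooth, and
$$|\theta|\le k^{-\varepsilon}\Big(1\wedge\frac k{\sqrt n}\Big).$$

**(R)** We have $\omega(t)=O(t^s)$ for some $s\in(1,2)$, and
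$$|\theta|\le k^{-\varepsilon}\Big(1\wedge\frac k{\sqrt n}\wedge\frac{\sqrt k}{(nk)^{1/(2s)}}\Big).$$

Constants may now depend on $f,\varepsilon,A$ and $s$. As in Lemma 4.2, $P_k$ denotes the law of the $k$ relevant coordinates when $v=\mathbf 1_S/\sqrt k$.

**Lemma 5.1.** *Under (S) or (R), there is a mean-field distribution $\pi$, of fixed order and of strength $\eta\le|\theta|(\log k)^C$, such that the total variation distance between $P_k^n$ and $\pi^n$ tends to zero.*

*Proof.* Call a quantity *negligible* if it is $O(k^{-m})$ for every $m$. Probabilities and norms are taken under $Q^k$. Let $\gamma=1-(1+\theta)^{-1/2}$, so that $|\gamma|\le|\theta|$ for large $k$. Put $\bar x=k^{-1}\sum_lx_l$ and $u=\gamma\bar x$. The density of $P_k$ is $L=(1+\theta)^{-1/2}e^H$, where

$$
H(x)=\sum_{l=1}^k\big[V(x_l)-V(x_l-u)\big].
$$

The event $\mathcal E=\{|x|_\infty\le\log k,\ |\bar x|\le\log k/\sqrt k\}$ fails with negligible probability. On $\mathcal E$, we have $|u|\le\bar u:=|\theta|\log k/\sqrt k$.

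We first find an integer $d$ and functions $g_1=V',g_2,\dots,g_{d-1}$ of polynomial growth such that

$$
\tilde H=\sum_{m=1}^{d-1}u^m\sum_{l=1}^kg_m(x_l)\quad\text{satisfies}\quad\|(H-\tilde H)\mathbf 1_{\mathcal E}\|_2=o(n^{-1/2}).
\tag{5.5}
$$

Under (S), take $g_m=(-1)^{m+1}V^{(m)}/m!$ and $d=\lceil A\rceil+3$. On $\mathcal E$, the Taylor remainder is at most $k(\log k)^C\bar u^d=o(k^{-A/2})$.

Under (R), take $d=3$ and $g_2=-J/2$, where $J=\mathbb EV'(Z_1)^2$. Then

$$
H-\tilde H=\int_0^u\sum_{l=1}^kD_z(x_l)\,dz,\qquad D_z(x)=V'(x-z)-V'(x)+Jz .
$$

By Lemma A.2, $\operatorname{Var}D_z(Z_1)\le C|z|^{2s-2}$ for $|z|\le1$. The mean of $D_z(Z_1)$ is $m(z)=\int V'(x)f(x+z)\,dx+Jz$. It vanishes at zero and is absolutely continuous, with

$$
\begin{aligned}
m'(z)&=J-\mathbb E\big[V'(Z_1-z)V'(Z_1)\big]\\
&=\tfrac12\mathbb E\big[V'(Z_1-z)-V'(Z_1)\big]^2+\tfrac12\mathbb E\big[V'(Z_1)^2(1-R_{-z}(Z_1))\big].
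\end{aligned}
$$

Here $R_u$ is the ratio from the proof of Lemma 4.2. The last expression is $O(|z|^{2s-2}+|z|)$. On $\mathcal E$, we bound the integral over $[0,u]$ by the integral of the absolute value over $[-\bar u,\bar u]$. Minkowski's inequality then gives

$$
\|(H-\tilde H)\mathbf 1_{\mathcal E}\|_2\le C\big(\sqrt k\,\bar u^s+k\bar u^{2s}+k\bar u^3\big)\le C\sqrt k\,\bar u^s=o(n^{-1/2}).
$$

We used $\sqrt k\,\bar u\le1$ and $1<s<2$ for the second inequality, and (R) for the last step. This proves (5.5).

Next we truncate. Put $g_d(x)=x$. For $1\le m\le d$, define

$$
F_m(x)=\frac{g_m(x)\mathbf 1\{|x|\le\log k\}-e_m}{B},
$$

where $e_m$ centers $F_m$ and $B=(\log k)^C$ ensures that $|F_m|\le1$. All the $e_m$ are bounded. Since $g_1$ and $g_d$ are centered, $e_1$ and $e_d$ are negligible. Let

$$
\Phi(y)=\sum_{m=1}^{d-1}(\gamma By_d)^m\big(By_m+e_m\mathbf 1\{m\ge2\}\big).
$$

This defines a mean-field distribution $\pi$ of order $d$ and strength $\eta=C|\theta|B^2$. On $\mathcal E$, the difference $\tilde H-k\Phi(\bar F)$ is uniformly negligible.

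Put $\tilde L=(1+\theta)^{-1/2}e^{k\Phi(\bar F)}$. We have $|k\Phi(\bar F)|\le C\eta k|\bar F|_\infty^2$ and $\eta\le k^{-\varepsilon/2}$. By Hoeffding's inequality, $\|\tilde L\|_2\le C$ and $\mathbb P(\tilde L>3)$ is negligible. The same holds for $L$, by Lemma 4.1 with $\ell=k$ and $e^r=\sqrt{1+\theta}$.

On $\mathcal E\cap\{L\vee\tilde L\le3\}$, we have $|L^{1/2}-\tilde L^{1/2}|\le|\log L-\log\tilde L|$. The integral of $L+\tilde L$ over the complement is negligible, by the Cauchy–Schwarz inequality. Thus (5.5) gives

$$
\|L^{1/2}-\tilde L^{1/2}\|_2=o(n^{-1/2}).
$$

Normalizing $\tilde L$ at most doubles this distance. The squared Hellinger distance is subadditive over independent observations, and the result follows. ∎

**Theorem 5.2.** *Let $n\le k^A$ and $k^{2+\varepsilon}\le p\le k^A$, and assume (S) or (R). If a polynomial time test discriminates between $H_0$ and $H_1$ with probability $1-\delta$, then a polynomial time test solves $\mathsf{PC}(\lfloor k^{2+\varepsilon}\rfloor,k)$ with errors at most $\delta+o(1)$. Under the planted clique conjecture, no such test exists for any fixed $\delta<1/2$.*

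*Proof.* By Lemma 5.1, the test has errors at most $\delta+o(1)$ for $Q^p$ against the family $\pi_S$. For $N=\lfloor k^{2+\varepsilon}\rfloor$, we have $k/\sqrt N\ge k^{-\varepsilon/2}$ and $\log(nN)\le C\log k$. Since $\eta\le(\log k)^Ck^{-\varepsilon}(1\wedge k/\sqrt n)$, condition (5.1) holds for large $k$. Theorem 5.1 applies. ∎

Under the conjecture, the factor $\sqrt k$ is thus unavoidable, up to $k^\varepsilon$, for each smooth noise density, even for a test designed for that density. The theorem also covers negative spikes, for which Brennan and Bresler (2020) gave a reduction in the Gaussian case. For Gaussian noise, it includes sample sizes $p\ll n\ll k^6$, which lie outside the ranges of the reductions reviewed by Bresler and Harbuzova (2025).

When $\omega(t)\asymp t^s$ with $1<s<2$, the answer depends on the sample size. For $n\ge k^{(s+1)/(s-1)}$, the last term in (R) is inactive and the full factor $\sqrt k$ is again unavoidable. For $n\ll k^{s/(s-1)}$, Theorem 3.1 improves on it. In the case of a kink, these two ranges are $n\ge k^5$ and $n\ll k^3$.

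For $n<k^{(s+1)/(s-1)}$, the bound (R) may fall short of $\theta^\circ$ by a further factor of up to $k^{1/(2s)}$. Theorem 4.1 closes this gap for statistics of bounded column degree. We do not know whether a reduction from planted clique can close it.

## Appendix: Technical lemmas

**Lemma A.1.** *For $t>0$,*

$$
\omega(t)^2\asymp\int(1\wedge t^4\xi^4)\,|\hat f(\xi)|^2d\xi .
$$

*In particular, $ct^2\le\omega(t)\le Ct$ for $t\le1$.*

*Proof.* The squared norm in (2.2) equals $\frac8\pi\int\sin^4(h\xi/2)|\hat f(\xi)|^2d\xi$. For $h\le t$, we have $\sin^4(h\xi/2)\le1\wedge t^4\xi^4$. The average of $\sin^4(h\xi/2)$ over $h\in[0,t]$ is at least $c(1\wedge t^4\xi^4)$. This proves the equivalence. The last claim follows from $t^4(1\wedge\xi^4)\le1\wedge t^4\xi^4\le t^2\xi^2$ and $f'\in L^2$. ∎

**Lemma A.2.** *If $\omega(t)=O(t^s)$ with $1<s<2$, then $\mathbb E[V'(Z_1-z)-V'(Z_1)]^2\le C|z|^{2s-2}$ for $|z|\le1$.*

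*Proof.* By Lemma A.1, $\int_{|\xi|\ge2^m}|\hat f|^2\le C4^{-ms}$ for $m\ge0$. Summing over dyadic ranges of frequencies gives

$$
\|f'(\cdot-z)-f'\|_{L^2}^2\le Cz^2+C\sum_{m\ge0}4^{m(1-s)}(1\wedge4^mz^2)\le C|z|^{2s-2}.
$$

On $[-x_0-2,x_0+2]$, the function $f'$ is bounded and $1/f$ is bounded and Lipschitz. Since $V'=-f'/f$, the event $\{|Z_1|\le x_0+1\}$ contributes at most $C|z|^{2s-2}$ to the expectation. On its complement, $|V'(Z_1-z)-V'(Z_1)|\le C|z|$. ∎
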